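# On the P-Completeness of Approximate Equilibria in Coordination Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, for some constants $\epsilon>0$ and $\Delta$, finding an $\epsilon$-approximate Nash equilibrium of a coordination polymatrix game is P-complete under NC reductions, when each player has two strategies and at most $\Delta$ neighbors and all payoff entries lie in $[0,1]$. Hardness holds even if the game has a unique equilibrium. We also show that finding a locally optimal cut is P-complete in simple unweighted graphs whose maximum degree is a sufficiently large constant. The earlier P-hardness proofs that we know of need unbounded weights or unbounded degrees.

It follows that no decentralized dynamics solve either problem on $n$ nodes with $n^{o(1)}$ rounds and $n^{o(1)}$-bit messages, unless every language in P has circuits of subpolynomial depth. This holds whatever the computing power of the players. Zero-sum networks with the same parameters are known to reach approximate equilibrium in $O(\log n)$ rounds. Our main tool is a probabilistically checkable proof in which incorrect symbols, however few or many, fail almost all of their tests on average. A network built from such a proof amplifies a signal although all its interactions are symmetric.

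## 1 Introduction

Cai and Daskalakis [9] ask two things of a class of multiplayer games: that its equilibria be efficiently computable, and that the players be able to reach them by simple decentralized dynamics. They study polymatrix games, in which the players are the nodes of a graph and each edge is a two-player game. Two classes pass both tests, at least approximately. In zero-sum networks, the time averages of no-regret play approach equilibrium [10, 9]. In coordination networks, where each edge pays its endpoints equally, successive improving moves reach an $\epsilon$-approximate equilibrium. With bounded degrees and payoffs this takes $O(n/\epsilon)$ moves [9, Proposition 4.2].

Both guarantees deteriorate polynomially with the number $n$ of players. But players act simultaneously, and a large network might settle long before each of them has had a separate turn. *In which of these games can the whole network reach approximate equilibrium in polylogarithmically many rounds?*

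For zero-sum games it can. The regularized dynamics of Ao, Cen and Chi [2] need $O(\log n)$ rounds when the accuracy, degrees, payoffs and numbers of strategies are constant. For coordination games the evidence has been mixed:

1. Finding an exact equilibrium is PLS-complete for pure strategies [9] and CLS-complete for mixed ones [1]. These results say nothing about constant accuracy, which is attainable in polynomial time.
2. Finding a locally optimal cut, which is a pure equilibrium of a coordination game, is P-hard for unweighted graphs of unbounded degree [23] and for weighted graphs of degree four [19].
3. With bounded degrees and bounded integer payoffs, a pure equilibrium can be found in polylogarithmically many rounds, if messages and local computation are unlimited. This is a result of Balliu et al. [6].

**Coordination at Constant Accuracy.** We show that the regime of item 3 already contains all of sequential computation.

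**Theorem 1.1.** *There are constants $\epsilon>0$ and $\Delta$ such that finding an $\epsilon$-approximate Nash equilibrium of a coordination polymatrix game with two strategies per player, maximum degree $\Delta$ and payoff entries in $[0,1]$ is P-complete under NC reductions. Hardness holds for games with a unique Nash equilibrium.*

The players in these games have individual biases towards one strategy. For pure equilibria we can remove both the biases and the weights.

**Theorem 1.2.** *There is a constant $\Delta'$ such that finding a locally optimal cut in a simple unweighted graph of maximum degree $\Delta'$ is P-complete under NC reductions.*

The constants $\Delta$, $\Delta'$ and $1/\epsilon$ that our proofs give are very large. We do not determine the smallest hard degree.

**The Speed of Decentralized Dynamics.** Hirvonen et al. [17] propose measuring convergence in network games by distributed round complexity. We use a model with bounded messages. A player initially knows $n$, her own and her neighbors' $O(\log n)$-bit names, and the payoffs on her edges. In each of $R$ rounds she sends at most $\ell$ bits to each neighbor, and at the end she announces a strategy. Her behavior is an arbitrary function of her knowledge and of random bits, which may be shared. This covers every uncoupled rule driven by the neighbors' actions or by realized payoffs.

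**Theorem 1.3.** *Let $R(n)$ and $\ell(n)$ be nondecreasing. Suppose that such dynamics solve the problem of Theorem 1.1, or that of Theorem 1.2, with probability at least $2/3$ on every instance. Then every language in P has nonuniform fan-in-two circuits of depth*
$$O(R^2\ell+R\log n)+(\log n)^{O(1)},$$
*where $n$ is polynomial in the input length.*

So $R\ell=n^{o(1)}$ is impossible unless all of P has circuits of subpolynomial depth (with no restriction on size). The dynamics of [2] fit the same model with $R,\ell=O(\log n)$, because each of their steps is Lipschitz in the logarithms of the weights. Under this assumption on circuit depth, then, competition settles superpolynomially faster than coordination, and the long messages of [6] cannot be avoided.

**The Role of Proof Checking.** A coordination edge pulls equally on its two ends. For a simulated gate to obey its inputs rather than its successors, the weights must therefore decrease along the circuit. With bounded weights one can imitate the decrease by duplicating inputs, but at polynomial cost this lasts for only $O(\log n)$ levels.

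To continue, we need an amplifier: a subnetwork that is set by weak inputs and drives strong outputs. The danger is that its own strong edges hold it in a wrong state. We let the amplifier store a probabilistically checkable proof (PCP) of the computation so far, and arrange that a symbol is supported only by the tests that it passes. Wrong states collapse if the proof has the following property, which we call *rigidity*.

**Theorem 1.4.** *For every $s>0$ there are constants $D$ and $\Sigma$, with $D\ge4$ even, such that the following can be constructed in NC from an instance of circuit value with $N$ gates.*

*(i) A system of $N^{O(1)}$ tests on 16 positions each, in which every position lies in $D$ tests and has at most $\Sigma$ labels. It has a true labeling, which passes all tests. Any labeling that differs from it on a set $X$ of positions passes at most $sD|X|$ of the tests that meet $X$.*

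*(ii) Circuits of depth $O(\log N)$ that compute the true labeling from the gate values.*

*(iii) For each gate, a position whose true label contains the value of that gate in a specified coordinate.*

Strong canonical PCPs [11, 22] reject with probability proportional to the distance from the correct proof, and the PCPs of [15] also support a form of local correction. We need the constant of proportionality to be so good that almost no test involving an error passes, with a number of queries independent of $s$.

The ingredients of our construction are standard: composition and the Hadamard code [4, 3], low-degree testing [5], certificates of vanishing on a grid [7], composition through list decoding [20, 12], and degree reduction by expanders [21]. Having one node per accepting pattern goes back to [13]. Carrying a proof along a computation is the idea of incremental verification [24], which was applied to cryptographic hardness of local search in [8]. What we add is the rigidity analysis and its use for amplification.

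## 2 Definitions

In a *coordination polymatrix game*, each edge pays both endpoints the same amount, which depends on their two strategies. A player's payoff is the sum over her edges. A mixed profile is an *$\epsilon$-approximate Nash equilibrium* if no player can gain more than $\epsilon$ by deviating. A cut is *locally optimal* if every vertex has at least half of its neighbors on the other side.

An instance of *circuit value* consists of the equation $a_1=1$ and, for each $1<i\le N$, one equation $a_i=1-a_ja_l$ with $j,l<i$. Computing $a_N$ is P-complete [14]. We call a search problem P-complete if it is solvable in polynomial time and circuit value reduces to it, with both the instance map and the decoding map in NC. Improving moves solve both of our problems in polynomial time, so only hardness needs proof. All circuits have fan-in two.

A *network* is a graph without isolated nodes, with integer edge weights $w_{uv}$ and integer biases $b_u$. In a *state* $x\in[0,1]^V$, the *incentive* and the *gap* of node $u$ are
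$$g_u(x)=b_u+\sum_v w_{uv}x_v,\qquad \max\{g_u(x),0\}-x_ug_u(x).$$
A network defines a coordination game with strategies $z_u\in\{0,1\}$, in which the edge $(u,v)$ pays
$$w_{uv}z_uz_v+b_uz_u/\deg(u)+b_vz_v/\deg(v).$$
If $x_u$ is the probability of strategy 1, the gap of $u$ is exactly her gain from a best response.

A state is *stable* if $g_u(x)\ge1$ implies $x_u=1$, and $g_u(x)\le-1$ implies $x_u=0$. Every Nash equilibrium is stable, so stable states exist.

**Lemma 2.1.** *Suppose that a network has a unique stable state $x^*$, and that $\sum_v|w_{uv}|\le G$ for all $u$, where $G\ge1$. If all gaps at $x$ are at most $1/(8G)$, then $|x_u-x_u^*|\le1/4$ for all $u$.*

*Proof.* Obtain $x'$ from $x$ by setting $x'_u=1$ if $g_u(x)\ge1/2$, and $x'_u=0$ if $g_u(x)\le-1/2$. Each coordinate moves by at most $1/(4G)$, so each incentive moves by at most $1/4$. Hence $x'$ is stable, and $x'=x^*$. ∎

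## 3 Rigid Proof Systems

In this section we prove Theorem 1.4. We begin with a single position that holds the whole computation, and shrink the labels by composition.

A *domain* of length $N$ is a list of equations in $a_1,\dots,a_N$, consisting of $a_1=1$ and equations of the form $a_i=1-a_ja_l$, whose solutions over every field are 0/1 vectors. These solutions are its *labels*. A domain can be padded with new coordinates satisfying $a_i=1-a_1a_1$.

Every Boolean circuit gives a domain of proportional length, whose labels correspond bijectively to its accepted inputs and list all its wire values. To see this, write the circuit with NAND gates and call its output $a_1$. For each input $a_j$, add a coordinate $a_{j'}$ and the equations $a_{j'}=1-a_ja_1$ and $a_1=1-a_ja_{j'}$. These force $a_j(1-a_j)=0$.

**Definition 3.1. (Rigid System)** A *$k$-system* has a set of *positions*, each with a domain, and a list of *tests*. A test names $k$ distinct positions, reads a bounded number of coordinates from the label of each, and applies a predicate. The number of tests naming $p$ is $\deg(p)$. One labeling $\pi^*$ that passes all tests is designated as *true*; it is not part of the description of the system. A position is *wrong* in a labeling if its label differs from the true one. The system is *$s$-rigid* if every labeling satisfies
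$$\#\{\text{passed tests naming a wrong position}\}\ \le\ s\sum_{p\text{ wrong}}\deg(p).$$

**3.1 Composition.** Fix a finite set $\Omega$ of *seeds*. An *encoding* of a position $p$ consists of the following.

- A *cluster* of new positions, each with a domain.
- A map $\mathrm{Enc}$ from labels of $p$ to labelings of the cluster.
- For each test $t$ naming $p$ and each seed $\omega$: two distinct positions of the cluster, a *check* on boundedly many coordinates of their labels, and some coordinates of the first label, called the *answer*.

We require that on $\mathrm{Enc}(a)$ the check always holds and the answer equals the coordinates of $a$ that $t$ reads.

The *composed system* is a $2k$-system on the disjoint union of the clusters. It has one test for each pair $(t,\omega)$, which performs the $k$ checks and applies the predicate of $t$ to the answers. Its true labeling is the encoding of $\pi^*$.

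**Definition 3.2. (Good Encoding)** Given a labeling of the cluster of $p$, choose $t$ naming $p$ and $\omega\in\Omega$ uniformly. Let $\mu$ be the expected number of wrong positions among the two that are read. A set $\Lambda$ of labels of $p$ *explains* $(t,\omega)$ if, for some $a\in\Lambda$, both labels read agree with $\mathrm{Enc}(a)$. The encoding is *$(\gamma,L)$-good* if every labeling of the cluster admits a set $\Lambda$ such that:

1. $\pi^*(p)\in\Lambda$ and $|\Lambda|\le L$;
2. $\Lambda=\{\pi^*(p)\}$ if $\mu<1/L$;
3. the probability that the check holds but $\Lambda$ does not explain $(t,\omega)$ is at most $\gamma\mu$.

The error in condition 3 is proportional to $\mu$. This is what allows composition to control very small sets of wrong positions.

**Lemma 3.1.** *Composing an $s$-rigid $k$-system with $(\gamma,L)$-good encodings gives a $(\gamma+L^{k+1}s)$-rigid system.*

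*Proof.* Fix a labeling of the composed system, and let $\mu_p$ and $\Lambda_p$ be as in Definition 3.2. The wrong positions have total degree
$$S=|\Omega|\sum_p\deg(p)\mu_p.$$
By condition 3, at most $\gamma S$ passed tests are unexplained in some cluster.

Consider any other passed test $(t,\omega)$ that names a wrong position. It is explained by labels $a_p\in\Lambda_p$, one for each position of $t$. These labels pass $t$, and at least one of them is wrong. Call a test $t$ *fooled* if such labels exist.

Now label each old position $p$ independently by a uniform element of $\Lambda_p$. With probability at least $L^{-k}$, a given fooled test passes and names a wrong position. Only positions with $\mu_p\ge1/L$ can be wrong. By rigidity, the number of fooled tests is therefore at most
$$L^ks\sum_{p:\,\mu_p\ge1/L}\deg(p)\ \le\ L^{k+1}sS/|\Omega|.$$
Each fooled test accounts for at most $|\Omega|$ composed tests. ∎

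**3.2 Three Encodings.** The following lemma is proved in Appendix A.

**Lemma 3.2.** *For every $\gamma\in(0,1)$ there is $L$, depending only on $\gamma$, with the following property. A system with domains of length $N$ has $(\gamma,L)$-good encodings of each of these kinds:*

*(a) $|\Omega|=N^{O(1)}$, and the new domains have length $(\log N)^{O(1)}$;*

*(b) $|\Omega|=2^{O(N^3)}$, and the new domains have length $O(1)$;*

*(c) provided $N=O(1)$: $|\Omega|=D$ is an even constant with $D\ge4$, the new domains are copies of the old ones, and every new position has degree $D$.*

*The maps $\mathrm{Enc}$ have circuits of depth $O(\log N)$. These circuits and the composed system are constructible with work polynomial, and depth polylogarithmic, in the size of the output. The hidden constants depend on $\gamma$ and on the number of coordinates that a test reads.*

*Proof of Theorem 1.4.* Take one position whose domain is the given instance of circuit value. For each gate, take a test that reads its coordinate and always accepts. The domain has only one label, so this 1-system is $0$-rigid.

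Compose four times, with encodings of kinds (a), (a), (b) and (c). The arity becomes 16. The domain length falls to $(\log N)^{O(1)}$, then to $(\log\log N)^{O(1)}$, and then to $O(1)$. Each step multiplies the number of tests by at most $N^{O(1)}$.

Choose the parameters backwards. Put $s_4=s$. For $j=4,3,2,1$, put $\gamma_j=s_j/2$, let $L_j$ be the corresponding constant of Lemma 3.2, and put $s_{j-1}=s_j/(2L_j^9)$. Before each composition the arity is at most 8, so by Lemma 3.1 the system after step $j$ is $s_j$-rigid. This proves (i).

Composing the circuits for the four encodings proves (ii). For (iii), a coordinate read by a test reappears in the answer of a composed test, and that test reads it in turn. ∎

## 4 Coordination Polymatrix Games

We now prove Theorem 1.1. Fix $s=10^{-5}$, and let $D$ and $\Sigma$ be given by Theorem 1.4.

**4.1 Gadgets.** The *amplifier* of a system from Theorem 1.4 has two kinds of nodes. Put $K=198$.

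- There is a *literal* $(p,a)$ for each position $p$ and each label $a$ of $p$. Its bias is $-D/2$. Any two literals of the same position are joined with weight $-3KD\Sigma^{15}$.
- There is a *pattern* $(t,\alpha)$ for each test $t$ and each labeling $\alpha$ of its 16 positions that passes $t$. Its bias is $33-16K$. It is joined with weight $K$ to each of the 16 literals $(p,\alpha(p))$.

In addition, literals have *input edges* from outside the amplifier, and each pattern has at most 32 *output edges* of weight 1. The amplifier is *fed* in a state $x$ if the input edges contribute exactly $D$ to the incentive of each true literal $(p,\pi^*(p))$, and $0$ to that of every other literal.

**Lemma 4.1.** *If $x$ is stable and an amplifier is fed, then its literals and patterns that agree with $\pi^*$ have value 1, and its other nodes have value 0.*

*Proof.* Call a literal *high* if its value exceeds $2/3$. A literal is adjacent to at most $D\Sigma^{15}$ patterns of its amplifier. If another literal of the same position is high, its incentive is at most
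$$D/2+KD\Sigma^{15}-2KD\Sigma^{15}\le-1.$$
So each position has at most one high literal. Define a labeling $\pi$ by using the high literal where there is one, and the true label elsewhere.

If one of the 16 literals of a pattern is not high, the incentive of the pattern is at most $33-K/3+32=-1$. Hence a pattern $(t,\alpha)$ with positive value has only high literals. In that case $\alpha$ is the restriction of $\pi$, and $\pi$ passes $t$.

Let $X$ be the set of wrong positions of $\pi$. For $p\in X$, let $n_p$ count the tests that name $p$ and are passed by $\pi$. The literal $(p,\pi(p))$ is high, so its incentive exceeds $-1$. It receives no input, so
$$Kn_p>D/2-1\ge D/4.$$
If $X$ were nonempty, summing over $p$ and using rigidity would give
$$\frac{D|X|}{4}<K\sum_{p\in X}n_p\le16K\,sD|X|.$$
This is false, since $16Ks<1/4$. So only true literals can be high.

It follows that all false patterns have value 0. A false literal then has incentive at most $-D/2$, so it has value 0. A true literal therefore has incentive at least $D/2$, so it has value 1. Finally, a true pattern has incentive at least 33, so it has value 1. ∎

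The lemma assumes nothing about the far ends of the output edges. We use these edges to give an amplifier two *children*, which are copies of itself. Join each pattern $(t,\alpha)$ to the 16 literals $(p,\alpha(p))$ of each child. Every position lies in $D$ tests, so by Lemma 4.1 the children of a fed amplifier are fed in any stable state.

The second gadget is a *gate*. It is a node with one output edge and six input edges, all of weight 1. Three input edges come from separate nodes carrying its first argument, and three from separate nodes carrying its second. An AND gate has bias $-5$, and an OR gate has bias $-2$. The inputs contribute 0, 3 or 6, and the output edge contributes a number in $[0,1]$. So in a stable state a gate with correct inputs has the correct value.

A *constant* is a node with a single output edge of weight 1. Its bias is $1$ for the value 1, and $-2$ for the value 0.

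**4.2 Construction of the Network.** Take an instance of circuit value with gates $a_1,\dots,a_N$. For each $i\le N$, apply Theorem 1.4 to the first $i$ gates, obtaining a system $\Psi_i$ with true labeling $\pi_i^*$. *Stage $i$* of the network consists of a complete binary tree of amplifiers for $\Psi_i$, of a depth $J$ chosen below, together with gates that feed its root.

Consider a literal $(p,a)$ of that root. By Theorem 1.4(ii), the bit $[\pi_i^*(p)=a]$ is computed from $a_1,\dots,a_i$ in depth $O(\log N)$. The value $a_i$ is either the constant 1 or the NAND of two earlier values. Pushing negations down gives a monotone formula for this bit in constants and the inputs $a_j$ and $1-a_j$, for $j<i$.

By Theorem 1.4(iii), each of these inputs is determined by the true pattern of a single test of $\Psi_{i-1}$. So it is an OR of boundedly many bits of the form "$(t,\alpha)$ is a true pattern of $\Psi_{i-1}$," an empty OR being the constant 0. Substitute these ORs. Then pad with gates $\mathrm{OR}(y,y)$, so that all formulas are complete binary trees of one even depth $\delta=O(\log N)$, with $\delta\ge2$.

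Implement a formula recursively by a gate and three separate implementations of each subformula. This gives a tree with $6^\delta$ leaf edges. Give each root literal $D$ input edges, one from the top gate of each of $D$ separate implementations of its formula.

A stage has $N^{O(1)}$ leaf edges. Choose $J=O(\log N)$ so that $2^J$ is at least this number. Attach each leaf edge either to a new constant or to the required pattern in a leaf amplifier of stage $i-1$, using a different leaf amplifier for each edge.

The network has $N^{O(1)}$ nodes and is constructible in NC. A literal has at most $2D\Sigma^{15}+\Sigma$ neighbors, a pattern at most 48, and a gate 7. All weights and biases are bounded by constants.

**4.3 Correctness of the Reduction.**

**Lemma 4.2.** *The network has a unique stable state. It is a 0/1 vector, and $a_N$ can be read from boundedly many specified coordinates of it.*

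*Proof.* Let $x$ be stable, and suppose that all stages before $i$ have their intended values. The gates of stage $i$ are then correct, by induction from the leaves of the formulas. So the root amplifier is fed. Applying Lemma 4.1 down the tree shows that all of stage $i$ has its intended values. By induction this determines $x$. The literals of the root of stage $N$ display $\pi_N^*$, and Theorem 1.4(iii) locates $a_N$ in it. ∎

*Proof of Theorem 1.1.* Form the coordination game of the network, as in Section 2. By Lemma 4.2 it has a unique Nash equilibrium. By Lemma 2.1, any profile with gaps at most the constant $1/(8G)$ rounds to that equilibrium, and so reveals $a_N$. The payoff entries are bounded, so one fixed increasing affine map takes all of them into $[0,1]$. This changes the required accuracy by a constant factor. ∎

## 5 Cuts Without Weights

Call a network *two-sided* if its nodes are divided into *primary* and *secondary* ones, and the primary nodes into *groups*, so that:

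- every positive edge joins a primary node to a secondary node;
- every negative edge joins two primary nodes of the same group.

The network of Section 4 is two-sided. The literals of one position in one amplifier form a group. Each gate at odd height in its formula is a group by itself. Patterns, constants and gates at even height are secondary.

The usual way to simulate biases in a cut problem is to join every vertex to one reference vertex, which has unbounded degree. We give each group its own reference instead. Different references need not agree, so we include a version of each secondary node for every combination of orientations, and switch off the inconsistent versions. Appendix B has the details.

**Lemma 5.1.** *Fix $\epsilon_0>0$ and constant bounds on degrees, weights, biases and group sizes. A two-sided network obeying these bounds can be transformed in NC into a simple unweighted graph of bounded degree. From any locally optimal cut of that graph, one can compute in NC a state of the network with all gaps at most $\epsilon_0$.*

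Theorem 1.2 follows by taking $\epsilon_0=1/(8G)$ and applying Lemmas 2.1 and 4.2.

## 6 Decentralized Dynamics

*Proof of Theorem 1.3.* Given a language in P, our reductions produce an instance with at most $n$ players, where $n$ is polynomial in the input length. Both the instance and the decoding of a solution are computed in depth $(\log n)^{O(1)}$. The degrees are bounded and the payoff entries come from a fixed finite set. So a player's initial knowledge has $O(\log n)$ bits.

Fix the random bits. Each bit that a player sends is now a Boolean function of $O(R\ell+\log n)$ bits. So is the bit that says whether her final probability of strategy 1 exceeds $1/2$, and these final bits are all that the decoding needs.

Every Boolean function of $m$ bits has a circuit of depth $O(m)$. Delivering the messages of a round according to the players' names takes depth $O(\log n)$. The whole execution therefore has depth $O(R(R\ell+\log n))$.

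On each input, the resulting circuit is correct for random bits with probability at least $2/3$. By the Chernoff bound and a union bound over inputs, there are polynomially many fixed choices of the random bits whose majority is correct on every input of the given length. The majority adds depth $O(\log n)$. ∎

# Omitted Details

## A Proof of Lemma 3.2

By padding, assume that $N\ge4$ and that each test reads exactly $\kappa$ coordinates, possibly with repetition, from each of its positions.

**A.1 Polynomial Verifiers.** Let $\mathbb F$ be a prime field of size $q$. A *verifier* for a domain, with degree $d$ and $c$ queries, assigns to each label $a$ a polynomial $f_a:\mathbb F^m\to\mathbb F$ of total degree at most $d$, and has three properties.

- **(V1)** Each coordinate $a_i$ is the value of $f_a$ at a point independent of $a$.
- **(V2)** Random coins select $c$ points, and at most $c$ equations of degree at most two in the values at those points. Every $f_a$ always satisfies them.
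- **(V3)** Any other polynomial of degree at most $d$ satisfies them with probability at most $3d/q$.

**Lemma A.1.** *A domain of length $N$ has verifiers with the following parameters, over every prime field with $q>d$:*

*(a) $c,d=(\log N)^{O(1)}$ and $m=O(\log N/\log\log N)$, with at most $m$ random field elements;*

*(b) $c=6$, $d=1$ and $m=N^2$, with $O(N^3)$ random field elements.*

*In both cases the $f_a$ use $N^{O(1)}$ monomials, whose coefficients are polynomials of degree at most two in $a$.*

*Proof.* (a) Put
$$h=\lceil\log_2N\rceil,\qquad m_0=\lceil\log N/\log h\rceil,\qquad M=3m_0,\qquad d=3hM.$$
Let $H=\{0,\dots,h-1\}$ and $Z(y)=\prod_{j\in H}(y-j)$. Pad the domain so that its coordinates are indexed by $H^{m_0}$. Write $\xi=(\xi',\xi'',\xi''')\in\mathbb F^M$. Let $\varphi(\xi)$ be the polynomial with individual degrees below $h$ that, on $H^M$, indicates the triples $(i,j,l)$ for which $a_i=1-a_ja_l$ is an equation of the domain.

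For a polynomial $f(\tau,\xi)$ in $m=M+1$ variables, write $G_i=f(i,\cdot)$. Consider four conditions.

1. $f$ has degree at most $M$ in $\tau$.
2. $G_0$ is a polynomial $W(\xi')$ in $\xi'$ alone, with individual degrees below $h$, and it equals 1 at the index of $a_1$.
3. For $1\le i\le M$, $G_i$ has degree below $h$ in each of $\xi_1,\dots,\xi_{i-1}$.
4. $\varphi(\xi)\big(W(\xi')-1+W(\xi'')W(\xi''')\big)=\sum_{i=1}^MZ(\xi_i)G_i(\xi)$.

If they hold, evaluating condition 4 on $H^M$ shows that $W$ restricts to a label on $H^{m_0}$.

Conversely, a label $a$ determines $W$ by interpolation. Divide the left side of condition 4 by $Z(\xi_1)$, divide the remainder by $Z(\xi_2)$, and so on. The last remainder has individual degrees below $h$ and vanishes on $H^M$, so it is zero. The quotients $G_i$ satisfy conditions 3 and 4, and have individual degrees below $2h$.

The $G_i$ are unique. Indeed, suppose that $\sum_iZ(\xi_i)G_i=0$ and condition 3 holds. All terms with $i>1$ have degree below $h$ in $\xi_1$, so $G_1=0$. The same argument then gives $G_2=0$, and so on.

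Condition 1 now determines $f=f_a$, whose total degree is at most $M+2hM\le d$. So the four conditions hold exactly for the polynomials $f_a$. These use at most $(M+1)(2h)^M=N^{O(1)}$ monomials. Interpolation and division are linear, so their coefficients are quadratic in $a$.

The verifier picks $\xi$ uniformly. It reads $d+1$ points on the $\tau$-line through $\xi$, and on each line in a direction $\xi_j$ through each of $(0,\xi),\dots,(M,\xi)$. These values determine the restrictions of $f$ to those lines. Three more queries give $W(\xi'')$, $W(\xi''')$ and the value at the index of $a_1$. The verifier checks the degree bounds on the lines, the value 1, and condition 4 at $\xi$.

Suppose that one of the conditions fails. Then either the value 1 is missing, or acceptance requires a fixed nonzero polynomial of degree at most $3d$ to vanish at $\xi$. The Schwartz–Zippel lemma gives (V3).

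(b) For $Y\in\mathbb F^{N\times N}$ put $f_a(Y)=a^{\mathsf T}Ya$. Let $E_{ij}$ be the matrix units, so that $a_i=f_a(E_{i1})$. The verifier checks that $f(0)=0$ and $f(E_{11})=1$. For uniform $y,y'\in\mathbb F^N$ it checks that
$$f(yy'^{\mathsf T})=f(ye_1^{\mathsf T})\,f(y'e_1^{\mathsf T}).$$
It also checks that $f$ vanishes on a uniformly random linear combination of the matrices $E_{i1}-E_{11}+E_{jl}$, one for each equation. We draw a coefficient for each of the $N^3$ triples, so that the coin space depends only on $N$ and $q$.

An affine $f$ with $f(0)=0$ has the form $\langle A,Y\rangle$. Let $a$ be the first column of $A$. If $A\ne aa^{\mathsf T}$, the product check holds with probability at most $2/q$. If $A=aa^{\mathsf T}$ and $a_1=1$, but $a$ violates an equation, the last check holds with probability $1/q$. ∎

**A.2 From Verifiers to Encodings.** We use the low-degree test in the following form, which is uniform in $m$.

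**Theorem A.1.** (Arora and Sudan [5]; see also [16].) *For every $\eta>0$ there are $\eta'>0$ and $C$ such that the following holds for all $m,d\ge1$ and all primes $q\ge(2d)^C$. Let $f:\mathbb F^m\to\mathbb F$, and assign to each line a univariate polynomial of degree at most $d$. Suppose that the polynomial of a random line agrees with $f$ at a random point of that line with probability at least $\eta$. Then some polynomial of total degree at most $d$ agrees with $f$ on at least an $\eta'$ fraction of $\mathbb F^m$.*

Apply the theorem with $\eta=\gamma^2/32$, and set
$$L=\lceil4/\eta'\rceil+\lceil4/\gamma\rceil+1.$$
This depends only on $\gamma$.

Take either verifier of Lemma A.1 and put $e=(c+\kappa)d$. Choose a prime $q$ between $(C'e)^{C'}$ and twice that number, where $C'$ is large in terms of $\gamma$. Then Theorem A.1 applies, and $L^2e/(q-1)$ and $q^{-1/2}$ are as small as we need below.

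A *hash* is an $\mathbb F_2$-linear map from binary representations of field elements to $\lceil\log_2(4/\gamma)\rceil$ bits. There are $q^{O(1)}$ hashes. Two distinct field elements collide under a uniform hash with probability at most $\gamma/4$.

The cluster of a position $p$ has two kinds of positions.

- A *point* is an element $y\in\mathbb F^m$. Its labels are the field elements.
- A *view* consists of a test $t$ naming $p$, coins for the verifier, and vectors $u_1,u_2\in\mathbb F^m$.

For a view, let $y_1,\dots,y_c$ be the query points. Let $y_{c+1},\dots,y_{c+\kappa}$ be the points given by (V1) for the coordinates that $t$ reads. Let $\Gamma_0$ be the curve of degree below $c+\kappa$ with $\Gamma_0(i)=y_i$, and define
$$\Gamma(z_0,z_1,z_2)=\Gamma_0(z_0)+z_1u_1+z_2u_2.$$
The labels of the view are the polynomials $\psi(z_0,z_1,z_2)$ such that:

- $\psi$ has total degree at most $e$, and degree at most $d$ in $z_2$;
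- the values $\psi(i,0,0)$ for $1\le i\le c$ satisfy the verifier's equations;
- the values $\psi(i,0,0)$ for $c<i\le c+\kappa$, which form the answer, lie in $\{0,1\}$.

The labeling $\mathrm{Enc}(a)$ gives $f_a(y)$ to a point and $f_a\circ\Gamma$ to a view.

A seed consists of the coins, $u_1$, $u_2$, a triple $z$ with $z_1\ne0$, and a hash. Together with $t$, it selects a view and the point $y=\Gamma(z)$. The check is that $\psi(z)$ and the label of $y$ have the same hash. We present both label sets as domains, using circuits that test validity and compute every hash value that a check might need. A check then reads only boundedly many coordinates.

**Lemma A.2.** *This encoding is $(\gamma,L)$-good.*

*Proof.* Fix a labeling of the cluster, and write $f(y)$ for the label of the point $y$. The selected view is uniform, and so is the selected point. Hence $\mu=\alpha+\beta$, where $\alpha$ and $\beta$ are the fractions of wrong views and wrong points.

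If $\psi(z)\ne f(y)$, one of the two positions is wrong. So the probability that they differ but the check holds is at most $\gamma\mu/4$. It remains to choose $\Lambda$ so that the event
$$\mathcal E:\quad\psi(z)=f(y),\text{ but }\Lambda\text{ does not explain the two labels}$$
has probability at most $3\gamma\mu/4$.

*Case 1: $\mu<\gamma/4$.* Take $\Lambda=\{\pi^*(p)\}$. In the event $\mathcal E$ the view must be wrong. If the point is not wrong, then $\psi$ agrees at $z$ with the true label of the view. By Schwartz–Zippel this contributes at most $\alpha e/(q-1)$.

To bound the probability that both are wrong, let $\phi$ be the fraction of triples $z$ that a view maps to wrong points. Then $\mathbb E\phi=\beta$. For two independent triples $z,z'$, the pairs $(z_1,z_2)$ and $(z_1',z_2')$ are linearly dependent with probability $1/q$. Otherwise, $\Gamma(z)$ and $\Gamma(z')$ are independent and uniform over the choice of $u_1,u_2$. Hence $\operatorname{Var}\phi\le\beta/q$. By Cauchy–Schwarz, both positions are wrong with probability at most $\alpha\beta+\sqrt{\alpha\beta/q}$. Altogether,
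$$\Pr[\mathcal E]\le\mu\left(\frac e{q-1}+\mu+q^{-1/2}\right)\le\frac{3\gamma\mu}4.$$

*Case 2: $\mu\ge\gamma/4$.* Let $\mathcal Q$ be the set of polynomials of degree at most $d$ that agree with $f$ on at least an $\eta'/2$ fraction of the points. Two distinct such polynomials agree on at most a $d/q$ fraction. If there were $\lceil4/\eta'\rceil$ of them, inclusion–exclusion would give $1\ge2-L^2d/q$, which is false. So $|\mathcal Q|<\lceil4/\eta'\rceil$.

Take $\Lambda=\{a:f_a\in\mathcal Q\}\cup\{\pi^*(p)\}$. By (V1) the map $a\mapsto f_a$ is injective, so $|\Lambda|\le L$. The event $\mathcal E$ implies one of three events.

1. *$\psi(z)=f(y)$, and $f(y)\ne Q(y)$ for all $Q\in\mathcal Q$.* Define $f'$ from $f$ as follows: wherever $f$ agrees with a member of $\mathcal Q$, replace its value by the $(d+1)$-st power of the first coordinate of the point. A polynomial of degree at most $d$ agrees with that power on at most a $(d+1)/q$ fraction of the points. It agrees with $f$ at unchanged points on less than an $\eta'/2$ fraction. So its agreement with $f'$ is below $\eta'$.

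   As $z_2$ varies, $\Gamma$ traces a line with independent uniform base point and direction, and $\psi$ has degree at most $d$ on it. The value $z_2$ is independent of this line and polynomial. The direction is zero with probability at most $1/q$. Apply Theorem A.1 to $f'$, assigning to each line the polynomial that agrees best with $f'$. It bounds the probability of this event by $\eta+1/q$.

2. *For some $Q\in\mathcal Q$, $\psi(z)=Q(\Gamma(z))$ but $\psi\ne Q\circ\Gamma$.* By Schwartz–Zippel this has probability at most $Le/(q-1)$.

3. *$\psi=Q\circ\Gamma$ for some $Q\in\mathcal Q$ that is not of the form $f_a$.* Since $\psi$ is a valid label, $Q$ satisfies the verifier's equations for the coins of the view. By (V3) this has probability at most $3Ld/q$.

The total is at most $4\eta=\gamma^2/8\le\gamma\mu/2$.

Finally, $\mu<1/L$ implies Case 1, as Definition 3.2 requires. ∎

**A.3 Size and Depth.** With verifier (a) we have $q=(\log N)^{O(1)}$, and so $|\Omega|=q^{O(m)}=N^{O(1)}$. With verifier (b), $q$ is constant and $|\Omega|=2^{O(N^3)}$.

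The circuit defining a new domain evaluates $q^{O(1)}$ polynomials of degree at most two in at most $q^3$ field elements, and then compares or hashes the results. Implementing field operations by tables gives size $q^{O(1)}$ and depth $O(\log^2q)$. This yields the stated domain lengths. Quantities such as $\varphi(\xi)$ are constants of this circuit, computed by the reduction.

Each field element in $\mathrm{Enc}(a)$ is a polynomial of degree at most two in the bits of $a$. To evaluate it, add $O(N^2)$ integers smaller than $q$, in depth $O(\log N)$. Then reduce the $O(\log N)$-bit sum modulo $q$ by a table. The remaining coordinates of the new labels are wires of the circuits just described. So $\mathrm{Enc}$ has depth $O(\log N)$.

All coefficients arise from interpolation, multiplication and division by $Z$, which are linear-algebra computations of dimension $N^{O(1)}$. They can be carried out for all views in parallel, in polylogarithmic depth. This proves parts (a) and (b) of Lemma 3.2.

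**A.4 Degree Reduction.** For part (c), the cluster of $p$ has a left copy and a right copy of $p$ for each test naming $p$. The map $\mathrm{Enc}$ repeats the label on all copies.

Join the two sides by a $D$-regular bipartite multigraph with normalized second singular value at most $\gamma/2$. For a suitable constant $D$, such graphs of every size are constructible in NC. For example, take a Margulis expander [18] on the next square number of vertices, merge boundedly many vertices at a time to reach the desired size, and add loops to make it regular and lazy. Then take the bipartite double of a constant power. Repeating edges makes $D$ even and at least 4.

The pair $(t,\omega)$, with $\omega\in\{1,\dots,D\}$, reads the left copy $t$ and its $\omega$-th neighbor. It checks that the two labels are equal, and takes the answer from the left. Every new position has degree $D$.

For a wrong label $a$, let $\alpha_a$ and $\beta_a$ be the fractions of left and right copies that carry it. Then $\mu=\sum_a(\alpha_a+\beta_a)\le2$. Let $\Lambda$ consist of the true label and all wrong labels with $\alpha_a+\beta_a\ge\gamma/2$. It has at most $1+4/\gamma\le L$ elements, and it contains only the true label if $\mu<1/L$.

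For $a\notin\Lambda$, the expander mixing lemma bounds the probability that both labels read equal $a$ by
$$\alpha_a\beta_a+\frac\gamma2\sqrt{\alpha_a\beta_a}\ \le\ \gamma(\alpha_a+\beta_a).$$
Summing over $a$ gives at most $\gamma\mu$. ∎

## B Proof of Lemma 5.1

Describe a cut by spins $\pm1$. In a locally optimal cut, a vertex whose neighbors' spins have nonzero sum takes the sign opposite to that sum. Fix such a cut of the graph constructed below.

**B.1 Frames.** Each group has a *frame*, consisting of four independent sets: two *pools* $P^+,P^-$ of size $A$, and two sets $C,C'$ of size $A'$. Place complete bipartite graphs between $C$ and $C'$, between $C$ and $P^-$, and between $C'$ and $P^+$. Only pool vertices have neighbors outside the frame.

We take $A$ large enough to supply the attachments below. We then choose $A'$ larger than $A$ and larger than the number of outside neighbors of any pool vertex, with $A+A'$ odd.

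The vertices of $C$ have a common neighborhood of odd size, so they share one spin $r$. It follows in turn that $C'$ and $P^-$ have spin $-r$, and that $P^+$ has spin $r$. Thus $P^\sigma$ has spin $\sigma r$. For a primary node $u$, write $r_u$ for the value of $r$ in the frame of its group.

**B.2 Blocks.** Let $W$ be an integer bound on the absolute weights, and let $B$ be a large multiple of $W$. A *block* is an independent set of $B$ vertices. It has a *polarity* $\rho=\pm1$, determined by the frames. Its *activity* is the fraction of its vertices with spin $\rho$.

- A primary node $u$ has two blocks $(u,\sigma)$, for $\sigma=\pm1$, with polarities $\sigma r_u$. For each negative edge $(u,v)$, link $(u,\sigma)$ to $(v,\sigma)$.
- A secondary node $v$ with neighbors $u_1,\dots,u_k$ has a block $(v,\boldsymbol\sigma)$ for each $\boldsymbol\sigma\in\{\pm1\}^k$. Link it to every $(u_i,\sigma_i)$. Write $\rho_i=\sigma_ir_{u_i}$. The polarity of this block is $-\rho_1$, and we call it *coherent* if all the $\rho_i$ are equal.

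A link for an edge of weight $w$ is a fixed bipartite graph with the following property. For any spins on either side, with mean $\bar s$, all but $\zeta B$ vertices on the other side have neighbor sum within $\zeta B$ of $|w|B\bar s/W$. For any constant $\zeta>0$ and large enough $B$, a random graph of density $|w|/W$ has this property. Indeed, a fixed set of at least $\zeta B/2$ vertices deviates in one direction with probability $e^{-\Omega(B^2)}$, by Hoeffding's inequality. There are only $O(4^B)$ choices of sets and spins.

Put $U=2B/W$. The *pull* on a vertex in a block of polarity $\rho$ is $-\rho/U$ times the sum of its neighbors' spins. A positive pull forces spin $\rho$, and a negative pull forces $-\rho$. Up to the error just described, a linked block with polarity $\rho'$ and activity $x'$ contributes
$$-|w|\rho\rho'\,(x'-1/2).\tag{1}$$

Joining every vertex of a block to $jU/2$ pool vertices of spin $\rho'$ adds exactly $-j\rho\rho'/2$ to its pull. We use disjoint pool vertices for the different terms of a block, so the graph is simple. In this way, without knowing the spins of the frames, we can add any half-integer constant to the pull of any block. We can also add any integer multiple of $\rho_1\rho_i$ to the pull of a secondary block.

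**B.3 Secondary Blocks.** To the pull of $(v,\boldsymbol\sigma)$ add
$$b_v+\frac12\sum_iw_{vu_i}+M\sum_i(\rho_1\rho_i-1),$$
where $M$ is an integer constant exceeding $kW+|b_v|$ for all $v$.

Each link contributes at most $W/2$ in absolute value at every vertex. So in an incoherent block every vertex has negative pull, and the activity is exactly 0. In a coherent block, (1) shows that the pull is approximately
$$b_v+\sum_iw_{vu_i}x_i,$$
where $x_i$ is the activity of $(u_i,\sigma_i)$.

**B.4 Primary Blocks.** Let $(u,\sigma)$ have polarity $\rho$. A negative edge $(u,v)$ stays within one group, so the linked blocks have the same polarity. By (1) it contributes approximately $w_{uv}x'+|w_{uv}|/2$, where $x'$ is the activity of $(v,\sigma)$.

Now let $v$ be a secondary neighbor of degree $k$, with $u=u_i$. The block $(u,\sigma)$ is linked to $2^{k-1}$ blocks of $v$. Exactly one of these is coherent; call its activity $y$. The others have activity 0. By (1), their total contribution is approximately
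$$w_{uv}\,y-\frac{w_{uv}}2\sum_{\boldsymbol\sigma:\,\sigma_i=\sigma}\rho\rho_1.$$
The last sum equals $2^{k-1}$ if $i=1$, and 0 otherwise. In either case it is independent of the cut.

So all the terms that do not involve activities add up to a known half-integer. Add to the pull the constant that changes this total to $b_u$.

**B.5 Reading the State.** For a primary node $u$, let $x_u$ be the activity of its block of polarity $+1$. For a secondary node $v$, let $x_v$ be the activity of its block with all $\rho_i=+1$.

The number of links at a block is bounded independently of $B$ and $\zeta$. By B.3 and B.4, all but an $O(\zeta)$ fraction of the vertices in the selected block of a node $u$ have pull within $O(\zeta)$ of $g_u(x)$. Hence either $|g_u(x)|=O(\zeta)$, or $x_u$ is within $O(\zeta)$ of the best response. Incentives are bounded, so every gap is $O(\zeta)$.

Choose $\zeta$ so that the gaps are at most $\epsilon_0$, and then choose $B$, $A$ and $A'$ in that order. All are constants. The graph therefore has bounded degree, and both its construction and the reading of $x$ are in NC. ∎
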